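# Meta-Reinforcement Learning with Bounded Computation: Tight Optimality Gaps under the All-task Optimum Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhu bound the expected gap between an adapted meta-policy and each task's own optimum by $O(H^2A_{\max}\mathrm{Var}/\epsilon)$, plus a meta-training error. Here $H$ is the effective horizon, $A_{\max}$ bounds the advantages, $\mathrm{Var}$ is the task variance, and $\epsilon$ is the minimum state visitation. We determine how far polynomial-time meta-training can improve this bound for tabular policies. With unlimited computation, the coefficient $H^2/\epsilon$ can be replaced by $H$. Unless NP = RP, the best coefficient attainable in polynomial time is $\Theta(H/\epsilon)$. When optimal actions are unique, the best coefficient free of $\epsilon$ is $\Theta(H^2)$. The lower bounds cover every adaptation rule that improves the policy state by state, whatever its regularizer and step size. For the best sequence of $K$ such steps, the two coefficients become $H/(K^2\epsilon)$ and $H^2/K$, up to logarithms of $K$.

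## 1 Introduction

Optimization-based meta-reinforcement learning (meta-RL) learns one policy from which a short adaptation performs well on a new task [2]. Most analyses measure progress on the meta-objective [3, 4]. Xu and Zhu [1] use a stronger comparator, the optimal policy of each task. For tabular policies and one regularized adaptation step, their Theorem 3 bounds the task-expected optimality gap (TEOG) by

$$
\text{meta-training error}+\frac{2(1+\gamma)H^2}{\epsilon}\,A_{\max}\mathrm{Var},\qquad H=\frac1{1-\gamma}. \tag{1}
$$

The first term is controlled through a gradient-domination hypothesis, their Assumption 4. The coefficient of the second term is large, since $1/\epsilon$ is at least the number of states.

A standard imitation-learning argument shows that *some* meta-policy attains the coefficient $H$, even without adaptation. The factor $1/\epsilon$ and the second factor $H$ might therefore appear to be artifacts of the proof. We show that each is needed, in its own regime, once the meta-policy must be found efficiently.

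**Main contribution.** The results are as follows, with hardness under NP ≠ RP.

(i) No polynomial-time meta-algorithm improves on the order $H/\epsilon$, even with two actions and full knowledge of the task distribution.

(ii) With unique optimal actions, no coefficient free of $\epsilon$ improves on the order $H^2$. Nor is $H/\epsilon^{1-\delta}$ attainable for any $\delta>0$.

(iii) The barriers persist for up to order $H/\log H$ adaptation steps. We determine their dependence on the number of steps up to logarithms.

(iv) Two simple meta-algorithms match the lower bounds without gradient domination.

**Table 1: Coefficient of $A_{\max}\mathrm{Var}$ in the optimality gap.** Here $\tilde\Theta$ hides only powers of $\log K$. The lower bounds need $H$ to exceed a constant times $K\log 2K$.

| Meta-training | One step of the within-task algorithm of [1] | Best $K$ improvement steps |
|---|---|---|
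| [1], under gradient domination | $O(H^2/\epsilon)$ | $O(H^2/\epsilon)$ |
| Unlimited time (Proposition 1) | at most $H$ | at most $H$ |
| Polynomial time | $\Theta(H/\epsilon)$ | $\tilde\Theta(H/(K^2\epsilon))$ |
| Polynomial time, unique optimal actions, bounds free of $\epsilon$ | $\Theta(H^2)$ | $\tilde\Theta(H^2/K)$ |

## 2 Related works

**Optimality in meta-RL.** Guarantees against task-specific optima appear in [1], in [5] under expert supervision, and in [6] for many within-task steps. Papers [7, 8] show that benign single-task landscapes need not remain benign for several tasks. Such examples concern local search and do not exclude other algorithms. Malik, Li and Ravikumar [9] prove exponential query lower bounds for similar tasks on exponentially large state spaces. They also separate sharing a policy that is optimal from the initial state from sharing one that is optimal everywhere. That distinction matters here too, although our tasks are small and explicitly given.

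**Hardness of planning for several MDPs.** Finding one memoryless policy with the best average return over several MDPs is NP-hard [10, 11]. The closest reduction is Brown's [12], which encodes clauses as MDPs and obtains the inapproximability threshold $7/8$. We borrow the idea of checking a clause one literal at a time. These results have no adaptation phase, and a few greedy steps solve any single short clause task. Our instances must resist adaptation while keeping the advantages bounded, every state covered, and the variance small. Our device for slowing adaptation is related to the chains used in single-task lower bounds for policy mirror descent [13]. It differs in having to work against a learned initialization.

**Imitation learning.** Proposition 1 is the recoverability argument of Ross, Gordon and Bagnell [14]. Our second upper bound uses the first-mistake analysis of behavior cloning [15]. Rohatgi et al. [16] give a cryptographic lower bound of $2^{\log^{1-\Omega(1)}H}$ on the approximation factor for misspecified autoregressive linear models. They allow improper learners and measure Hellinger distance, so their result and ours are incomparable.

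## 3 Problem statement

**MDP and value function.** Tasks $\tau\sim\mathbb P(\Gamma)$ are MDPs with common finite spaces $\mathcal S,\mathcal A$ and discount $\gamma=1-1/H$. Each has its own transitions, initial distribution, and rewards $r_\tau(s,a)\in[0,1]$. Policies are stationary, and deterministic policies are admitted as limits of softmax policies.

We write $V^\pi_\tau,Q^\pi_\tau,A^\pi_\tau$ for the value, action-value and advantage functions. The return is $J_\tau(\pi)$, and $\nu^\pi_\tau$ is the normalized discounted state visitation. Stars denote optimal values, and $\mathcal A^*_\tau(s)=\arg\max_aQ^*_\tau(s,a)$. The tasks are *tie-free* if all these sets are singletons.

**Task variance.** The variance $\mathcal{V}ar_2$ of [1] minimizes $\mathbb E_\tau\mathbb E_{s\sim\nu^\pi_\tau}D_{\rm KL}(\pi^*_\tau(\cdot|s)\,\|\,\pi(\cdot|s))$ over a center $\pi$ and optimal policies $\pi^*_\tau$. When all states are visited, the optimal policies are exactly those supported on $\mathcal A^*_\tau$. The best choice of $\pi^*_\tau$ is then $\pi$ conditioned on these sets, so

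$$
\mathrm{Var}=\inf_\pi\mathcal L(\pi),\qquad \mathcal L(\pi)=\mathbb E_\tau\,\mathbb E_{s\sim\nu^\pi_\tau}\big[-\ln\pi(\mathcal A^*_\tau(s)\mid s)\big]. \tag{2}
$$

We call the bracketed quantity the *loss* at $s$. For finitely many tasks, continuity shows that restricting the center to softmax policies leaves the infimum unchanged.

With the other order of the KL divergence, the variance is zero if almost all tasks share an optimal policy and infinite otherwise. Hence (2) is the informative case of [1, Theorem 3].

## 4 Meta-Reinforcement Learning Framework

**Within-task algorithm.** We call $\pi\to\pi'$ an *improvement step* on task $\tau$ if

$$
\sum_a\pi'(a|s)A^\pi_\tau(s,a)\ge0\quad\text{for every }s. \tag{3}
$$

The tabular update of [1] maximizes this sum minus $\lambda d^2(\pi(\cdot|s),\pi'(\cdot|s))$. The choice $\pi'=\pi$ scores zero, so the update satisfies (3) for every distance $d$ and every $\lambda\ge0$. This includes policy iteration and tabular natural policy gradient. An exact tabular softmax gradient step has the form $\pi'\propto\pi\exp(c_s\pi A^\pi_\tau)$ with $c_s\ge0$. It satisfies (3) because $xe^{c_sx}\ge x$.

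**Optimality metric.** Define

$$
\mathrm{Gap}_K(\pi)=\mathbb E_\tau\Big[J^*_\tau-\sup_{\pi=\pi_0\to\cdots\to\pi_K}J_\tau(\pi_K)\Big],
$$

where the supremum is over improvement steps on $\tau$, chosen with full knowledge of the task. Improvement steps never lower the return. Thus any rule making $K$ of them from $\pi$ satisfies

$$
\mathrm{Gap}_K(\pi)\le\mathrm{TEOG}\le\mathrm{Gap}_0(\pi). \tag{4}
$$

**Meta-algorithm.** A meta-algorithm is *efficient* if it is a randomized algorithm with expected running time polynomial in its input size, $H$ and $1/\epsilon$. In the lower bounds, it receives the whole task distribution as an explicit list with rational entries. The following two meta-algorithms need only $M$ i.i.d. training tasks, which they solve exactly.

> **Algorithm 1 (Vote).** At each state, choose an action that is optimal in the largest number of training tasks.

> **Algorithm 2 (Prune, for tie-free tasks).**
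> 1. In each training task, draw one trajectory of the optimal policy, stopping after each action with probability $1-\gamma$.
> 2. While two remaining trajectories take different actions at a common state, delete both.
> 3. Return a deterministic policy that agrees with all remaining trajectories.

Step 2 is the classical maximal-matching approximation for vertex cover.

## 5 Theoretical Results

### 5.1 Assumptions

We use the first two assumptions of [1], uniformly over tasks, policies, states and actions.

**Assumption 1.** $|A^\pi_\tau(s,a)|\le A_{\max}$.

**Assumption 2.** $\nu^\pi_\tau(s)\ge\epsilon>0$.

### 5.2 Upper bounds

**Proposition 1 (Unlimited computation).** Every policy satisfies $\mathrm{Gap}_0(\pi)\le HA_{\max}\mathcal L(\pi)$. In particular, $\inf_\pi\mathrm{Gap}_0(\pi)\le HA_{\max}\mathrm{Var}$.

**Theorem 1 (Efficient meta-training).** For every $K\ge0$, the output $\hat\mu$ of Algorithm 1 satisfies

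$$
\mathbb E\,\mathrm{Gap}_K(\hat\mu)\le\frac{HA_{\max}}{(K+1)^2}\left(\frac{\mathrm{Var}}{\epsilon}+|\mathcal S|\sqrt{\frac{\ln|\mathcal A|}{2M}}\right).
$$

For tie-free tasks, the output of Algorithm 2 satisfies

$$
\mathbb E\,\mathrm{Gap}_K(\hat\mu)\le\frac{HA_{\max}}{K+1}\left(2H\,\mathrm{Var}+\sqrt{\frac{|\mathcal S|\ln|\mathcal A|}{2M}}\right).
$$

The proofs are in Appendix B. By (4), the case $K=0$ bounds the TEOG of every improvement rule. The cases $K\ge1$ concern the best steps and show that the lower bounds below have nearly the right dependence on $K$.

### 5.3 Hard task distributions

For $K\ge0$, let $n$ be the smallest positive multiple of 4 such that

$$
n\ge72(K+1)L,\qquad L=\lceil8\ln n\rceil. \tag{5}
$$

Then $n>4000$ and $n=\Theta((K+1)\log(K+2))$. Constants are not optimized.

A *formula* is a 3-CNF formula on $N\ge3$ variables, with three distinct variables per clause. An assignment is *good* if it satisfies more than $8/9$ of the clauses. Both constructions below produce, in polynomial time, a uniform distribution over an explicit list of two-action tasks.

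**Theorem 2 (Hard instances for coverage).** Given a formula, $K\ge0$, an integer $H\ge n$ and a rational $0<\epsilon\le1/(n^2N)$, one can construct tasks satisfying Assumptions 1 and 2 with $A_{\max}=n$ and this $\epsilon$, such that:

(a) If the formula is satisfiable, then $\mathrm{Var}\le2n\epsilon$.

(b) Any policy with $\mathrm{Gap}_K(\pi)<H/1080$ can be rounded in polynomial time to a good assignment.

**Theorem 3 (Hard instances without ties).** Given a formula, $K\ge0$ and an integer $H\ge n$, put $F=\lceil2\log_2H\rceil$. One can construct tie-free tasks on $|\mathcal S|=N(F+n/4)+2$ states satisfying Assumptions 1 and 2 with $A_{\max}=3n$ and $\epsilon=1/(HF|\mathcal S|)$, such that:

(a) If the formula is satisfiable, then $\mathrm{Var}\le20/H$.

(b) Any policy with $\mathrm{Gap}_K(\pi)<H/100$ can be rounded in polynomial time to a good assignment.

The proofs are in Appendices C–E. Both use a chain in which quitting looks better than continuing until the later levels have been repaired. Each improvement step then repairs at most $L$ levels.

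Theorem 3 has a further difficulty. A constant number of mistakes by the center must hide a search problem worth order $H$, yet no single action may have a large advantage under any policy. We place the three literals of a clause on a cycle, and each mistake moves the agent to the next literal. A satisfying assignment settles on a true literal after at most two mistakes, whereas a violating assignment keeps circling.

### 5.4 Limits of near-optimality under the all-task optimum

**Theorem 4 (Computational lower bounds).** Suppose NP ≠ RP. Let $c=10^{-5}$ and fix $K\ge0$. No efficient meta-algorithm has any of the following guarantees for its output $\hat\pi$.

(i) For some fixed integer $H\ge n$, on all task distributions,
$$\mathbb E\,\mathrm{Gap}_K(\hat\pi)\le\frac{cH}{n^2\epsilon}A_{\max}\mathrm{Var}+cH.$$

(ii) For some fixed integer $H\ge n$, on all tie-free task distributions,
$$\mathbb E\,\mathrm{Gap}_K(\hat\pi)\le\frac{cH^2}{n}A_{\max}\mathrm{Var}+cH.$$

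(iii) For some constants $C_0>0$ and $\delta\in(0,1)$, on all tie-free task distributions of all horizons,
$$\mathbb E\,\mathrm{Gap}_K(\hat\pi)\le\frac{C_0H}{\epsilon^{1-\delta}}A_{\max}\mathrm{Var}+cH.$$

The proof is in Appendix F. Polynomially many training tasks bring the sampling terms of Theorem 1 below $cH$. Theorems 1 and 4, together with (4), therefore give the last two rows of Table 1.

**The meta-training error.** Take $K=1$ and $\epsilon=1/(n^2N)$ in Theorem 2. This coverage is within a constant factor of the best possible value $1/|\mathcal S|$. For a satisfiable formula, the best meta-policy has TEOG at most $2H/N$. Hence no efficient algorithm can always maximize the meta-objective of [1] to within $H/2000$, for any distance and any $\lambda$, unless NP = RP. The first term of (1) is thus the error of a problem that is hard even to approximate.

**Comparison with learning from scratch.** Take $H=n$ in Theorem 2. On satisfiable instances, some meta-policy has a gap tending to zero with $\epsilon$, without any adaptation. Yet it is hard to find one whose gap falls below $H/1080$ within $K=\Theta(H/\log H)$ steps. Policy iteration reaches that accuracy from *any* policy in $7H$ steps, since $\gamma^{7H}<1/1080$. In the worst case, efficient meta-training saves at most a logarithmic factor in the number of steps.

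## 6 Conclusion

The factor $1/\epsilon$ and the second horizon factor in (1) measure the difficulty of finding a good meta-policy. Neither is needed for one to exist. Polynomial-time meta-training must pay the coverage factor in general. With unique optimal actions it can pay a horizon factor instead, and that price is also optimal.

# Appendix: Analysis and Proof

## A Auxiliary Results

We drop the task index when the task is fixed. The performance difference lemma [17] states that

$$
J(\pi')-J(\pi)=H\,\mathbb E_{s\sim\nu^{\pi'}}\sum_a\pi'(a|s)A^\pi(s,a). \tag{6}
$$

In particular, improvement steps do not lower the return. With two actions, (3) says that an improvement step cannot lower the probability of an action whose $Q^\pi$-value is strictly larger.

**Lemma 1.** Let $\mu$ be deterministic, and let $B=\{s:\mu(s)\notin\mathcal A^*(s)\}$. Let $\mu^*$ be a deterministic optimal policy that agrees with $\mu$ outside $B$. Some $K$ improvement steps from $\mu$ reach a policy with gap at most $HA_{\max}\nu^{\mu^*}(B)/(K+1)$. Its gap is zero if $|B|\le K$.

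*Proof.* Put $\mu_0=\mu$ and $B_k=\{s:A^{\mu_k}(s,\mu^*(s))>0\}$. Obtain $\mu_{k+1}$ by switching to $\mu^*$ on $B_k$. This is an improvement step. A state where $\mu_k$ agrees with $\mu^*$ is not in $B_k$, so $B_0,\dots,B_K$ are disjoint subsets of $B$. For each $k\le K$, (6) gives

$$J^*-J(\mu_K)\le J^*-J(\mu_k)\le HA_{\max}\nu^{\mu^*}(B_k).$$

Averaging over $k$ proves the bound. If $|B|\le K$, some $B_k$ is empty. ∎

**Lemma 2.** Take an MDP with horizon $n$, and let $H\ge n$. Form an MDP with horizon $H$ and the same rewards and initial distribution, which makes the original transition with probability $\alpha=(n-1)/(H-1)$ and otherwise stays in place. Every policy keeps its visitation and advantages, and its values are multiplied by $H/n$.

*Proof.* Put $\beta=1-1/n$. Then $\gamma\alpha=\beta n/H$ and $1-\gamma(1-\alpha)=n/H$. The old and new transition matrices of a policy thus satisfy $I-\gamma P'=(n/H)(I-\beta P)$. This proves the claims about values and visitation. The new advantage is

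$$r(s,a)+\gamma\alpha\,\mathbb E[V'(s')]-(1-\gamma(1-\alpha))V'(s)=r(s,a)+\beta\,\mathbb E[V(s')]-V(s),$$

where $s'$ follows the original transition. ∎

Both constructions have actions $\{0,1\}$ and contain $n/4$ designated copies of the variable set among their states. We round a policy on each copy by giving each variable a most probable action. The policy *violates a clause in a copy* if it plays the falsifying value with probability at least $1/2$ at all three variables of the clause.

**Lemma 3.** If no copy rounds to a good assignment, then at least $1/18$ of the clauses are each violated in at least $(K+1)L$ copies.

*Proof.* For a uniformly random clause, let $Z$ be the fraction of copies in which it is violated. Then $1/9\le\mathbb EZ\le1/18+\Pr(Z\ge1/18)$. If $Z\ge1/18$, the number of such copies is at least $n/72\ge(K+1)L$. ∎

## B Proofs of the upper bounds

*Proof of Proposition 1.* Apply (6) with an optimal policy as the baseline. Optimal actions have advantage zero, so

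$$J^*-J(\pi)\le HA_{\max}\,\mathbb E_{s\sim\nu^\pi}[1-\pi(\mathcal A^*(s)|s)].$$

Use $1-x\le-\ln x$ and average over tasks. ∎

*Proof of Theorem 1.* We use Hoeffding's maximal inequality. For $m$ empirical means, each of $M$ i.i.d. variables in $[0,1]$, the expected largest underestimate of a true mean is at most $\sqrt{\ln m/(2M)}$. Write $B_\tau(\mu)$ for the set in Lemma 1.

**Algorithm 1.** Lemma 1 and Markov's inequality give

$$\mathrm{Gap}_K(\mu)\le\frac{HA_{\max}}{K+1}\Pr_\tau\big(|B_\tau(\mu)|\ge K+1\big)\le\frac{HA_{\max}}{(K+1)^2}\,\mathbb E_\tau|B_\tau(\mu)|.$$

For every policy $\pi$, Assumption 2 gives

$$\min_\mu\mathbb E_\tau|B_\tau(\mu)|=\sum_s\min_a\Pr_\tau(a\notin\mathcal A^*_\tau(s))\le\sum_s\mathbb E_\tau[1-\pi(\mathcal A^*_\tau(s)|s)]\le\frac{\mathcal L(\pi)}\epsilon.$$

The vote minimizes each of these probabilities empirically. Its expected excess is at most $\sqrt{\ln|\mathcal A|/(2M)}$ per state. Taking the infimum over $\pi$ proves the first bound.

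**Algorithm 2.** Let $e(\mu)$ be the probability that $\mu$ disagrees somewhere with a stopped optimal trajectory of a random task. Given the task, the last state of that trajectory has law $\nu_\tau^{\mu^*_\tau}$. Lemma 1 therefore gives $\mathrm{Gap}_K(\mu)\le HA_{\max}e(\mu)/(K+1)$.

Fix $\pi$, and draw $\mu(s)\sim\pi(\cdot|s)$ independently over states. This $\mu$ agrees with a given optimal trajectory $(s_t)$ with probability at least $\prod_t\pi(\mu^*_\tau(s_t)|s_t)$, since repeated states only decrease the product. The expectation of the product is the probability that a stopped trajectory of $\pi$ takes only optimal actions.

The expected number of non-optimal actions on a stopped trajectory of $\pi$ is at most $H\mathcal L(\pi)$. Hence $\mathbb E\,e(\mu)\le H\mathcal L(\pi)$, and a minimizer $\mu^\circ$ of $e$ has $e(\mu^\circ)\le H\,\mathrm{Var}$.

Each deleted pair contains a trajectory that disagrees with $\mu^\circ$. The empirical errors thus satisfy $\hat e(\hat\mu)\le2\hat e(\mu^\circ)$. The maximal inequality over the $|\mathcal A|^{|\mathcal S|}$ deterministic policies yields

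$$\mathbb E\,e(\hat\mu)\le2H\,\mathrm{Var}+\sqrt{|\mathcal S|\ln|\mathcal A|/(2M)}.\qquad∎$$

## C A lock that resists adaptation

### C.1 Construction

Fix $H\ge n$, a width $w\in\{1,3\}$ and an integer $0\le F\le H/4$. Put $\kappa=n/H$ and $T=F+n/4$. The *lock* has two absorbing states:

- At *goal*, actions 1 and 0 pay $1$ and $0$.
- At *quit*, actions 1 and 0 pay $1/4$ and $1/8$.

Its other states are pairs $(t,j)$ of a level $1\le t\le T$ and a position $j\in\mathbb Z_w$. They pay nothing. At each of them, one action is designated *right* and the other *wrong*.

The right action keeps the position. The wrong action leads to quit with probability $\kappa$, and otherwise changes the position to $j+1$. If the agent has not quit, its level then increases by one with probability $\alpha_t$. Levels $t\le F$ are *fast*, with $\alpha_t=1$. The other $n/4$ levels are *slow*, with $\alpha_t=\kappa$. Every pair $(T+1,j)$ stands for goal.

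A slow level is *blocked* under $\pi$ if the wrong action has probability at least $1/2$ at each of its states.

### C.2 Analysis

**Lemma 4.** The lock has the following properties.

(i) It is tie-free, and the right actions are optimal. The value $V^*(t,j)$ is at least $H/2$ and does not depend on which actions are designated right.

(ii) Every policy has $|A^\pi(s,a)|\le wn$.

(iii) Suppose $\pi_0$ has at least $(K+1)L$ blocked levels. Any improvement steps $\pi_0\to\cdots\to\pi_K$ satisfy $V^*(1,0)-V^{\pi_k}(1,0)\ge H/5$ for every $k\le K$.

*Proof.* **Part (i).** Play the right actions, and play action 1 at the absorbing states. The time $D$ to reach goal has $\mathbb ED\le F+n/(4\kappa)\le H/2$. The value at any level is therefore $H\,\mathbb E\gamma^D\ge H(1-\mathbb ED/H)\ge H/2$, regardless of position. Quit is worth $H/4$, so the wrong action is strictly worse. This policy satisfies the Bellman optimality equation, with a unique maximizer at every state.

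**Part (ii).** Fix $\pi$, and let $q_{t,j}$ be its probability of the wrong action. Write $V^\pi(\text{quit})=uH$, where $u\in[1/8,1/4]$. Define

$$W_{t,j}=V^\pi(t,j)-uH,\qquad\Delta_{t,j}=W_{t,j}-(1-\kappa)W_{t,j+1}.$$

A bar denotes averaging over the next level, as in $\bar\Delta_{t,j}=(1-\alpha_t)\Delta_{t,j}+\alpha_t\Delta_{t+1,j}$. The transitions give

$$Q^\pi((t,j),\text{right})-Q^\pi((t,j),\text{wrong})=\gamma\bar\Delta_{t,j}, \tag{7}$$

and $W_{t,j}=-u+\gamma(\bar W_{t,j}-q_{t,j}\bar\Delta_{t,j})$. Subtracting $1-\kappa$ times the same equation at position $j+1$ gives

$$\Delta_{t,j}=-\kappa u+\gamma\big[(1-q_{t,j})\bar\Delta_{t,j}+(1-\kappa)q_{t,j+1}\bar\Delta_{t,j+1}\big]. \tag{8}$$

The coefficients in the bracket are nonnegative. When the bracket is summed over $j$, the coefficient of $\bar\Delta_{t,j}$ becomes $1-\kappa q_{t,j}\le1$.

Let $m=\max_{t\le T+1}\sum_j|\Delta_{t,j}|$. At $t=T+1$, the sum is at most $w\kappa H=wn$. If the maximum occurs at some $t\le T$, then (8) gives $m\le w\kappa+\gamma m$, and again $m\le wn$. By (7), the two action values at any $(t,j)$ differ by at most $wn$. At the absorbing states they differ by at most 1. This proves (ii).

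**Part (iii).** Let $p_t=\sum_j(\Delta_{t,j})^+$, so that $p_{T+1}\le3n$. For a slow level, put $\theta_t=1-\kappa/2$ if it is blocked and $\theta_t=1$ otherwise.

Suppose $p_t>0$. Sum (8) over the positions with $\Delta_{t,j}>0$, and bound each $\bar\Delta$ by its positive part. There is at least one such position, so

$$p_t\le\theta_t\big[(1-\kappa)p_t+\kappa p_{t+1}\big]-\kappa/8.$$

Rearranging gives two bounds, which also hold when $p_t=0$:

$$p_t\le(p_{t+1}-1/8)^+\ \text{ at every slow level},\qquad p_t\le\tfrac{2-\kappa}{3-\kappa}\,p_{t+1}\le\tfrac23\,p_{t+1}\ \text{ at every blocked level}. \tag{9}$$

Now let $t$ be a slow level followed by at least $L$ blocked levels. At least $L-2$ of these lie in $\{t+3,\dots,T\}$. Since $(2/3)^L\le n^{-3}$, (9) gives

$$p_{t+3}\le3n(2/3)^{L-2}\le1/8,\qquad\text{and hence}\qquad p_{t+2}=p_{t+1}=p_t=0.$$

Equation (8) then gives $\Delta_{t,j},\Delta_{t+1,j}\le-\kappa/8$ for all $j$. By (7), the wrong action has the strictly larger $Q^\pi$-value throughout level $t$. An improvement step cannot lower its probability.

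One step can thus unblock only the last $L$ blocked levels. Every $\pi_k$ with $k\le K$ still has at least $L$ of them.

Let $\psi$ be the largest probability, over starting positions, of passing a given blocked level without quitting. Then $\psi\le(1-\kappa/2)(\kappa+(1-\kappa)\psi)$, so $\psi\le2/3$. Therefore

$$V^{\pi_k}(1,0)\le H/4+(2/3)^LH\le3H/10.$$

Together with (i), this proves (iii). ∎

Lemma 4 also applies when the lock is a closed subset of a larger MDP, because values and condition (3) on that subset are unchanged.

## D Proof of Theorem 2

Lemma 2 preserves both assumptions, the optimal actions, the variance and the improvement steps, and it scales gaps by $H/n$. It therefore suffices to treat $H=n$, with $\gamma=1-1/n$.

### D.1 Construction

A task is a uniformly random pair $(C,b)$ of a clause and a bit. It contains a lock with $w=1$ and $F=0$, whose right action is always $b$. Let $v$ be the optimal value at the lock's entry $(1,0)$. This value is the same for all tasks.

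We add an absorbing state *safe* and $n/4$ *stages*. Stage $i$ has one state $[i,x]$ for each variable $x$, and the stages are the designated copies. All added states pay $(1-\gamma)v$ under both actions.

Let $x_0,x_1,x_2$ be the variables of $C$, and put $z_i=\gamma^{n-4i}$ for $0\le i\le n/4$. The transitions are:

- At $[i,x_j]$, the action satisfying the literal leads to $[i+1,x_0]$. The state $[n/4+1,x_0]$ stands for safe.
- For $j<2$, the other action leads to $[i,x_{j+1}]$.
- For $j=2$, the other action *fails the stage*. It leads to the lock's entry with probability $z_i$ and to safe otherwise.
- For $x\notin C$, both actions at $[i,x]$ lead to safe.

The constant $v$ solves the Bellman optimality equation on the added states. Both actions are optimal at each of them.

There are $|\mathcal S|=(N+1)n/4+3\le Nn/2$ states. Give each state initial mass $n\epsilon$, and add the remaining mass, which is at least $1/2$, to $[1,x_0]$. Then $\nu^\pi_\tau(s)\ge(1-\gamma)n\epsilon=\epsilon$. All values lie in $[0,n]$, so Assumption 1 holds with $A_{\max}=n$.

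### D.2 Proof of part (a)

Let $\pi$ play a satisfying assignment in every stage, play uniformly on the lock's levels, and play action 1 at the absorbing states. Its loss is $\ln2$ on the lock's levels and zero elsewhere.

Starting from any $[i,x_0]$, it never fails a stage. It can thus visit a lock level only if it starts at one of the $n/4$ levels or at one of the $n/2$ states $[i,x_1],[i,x_2]$. These have total initial mass $3n^2\epsilon/4$.

In the lock it quits with probability $1/2$ per step, so it visits at most two levels in expectation. Hence

$$\mathcal L(\pi)\le\frac1n\cdot\frac{3n^2\epsilon}4\cdot2\ln2\le2n\epsilon.$$

### D.3 Proof of part (b)

Suppose no stage of $\pi_0$ rounds to a good assignment. Each lock level is blocked for at least one value of $b$. Hence some bit $b$ has at least $n/8\ge(K+1)L$ blocked levels. Fix this bit and a clause supplied by Lemma 3. Such tasks have total probability at least $1/36$.

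Take any improvement steps $\pi_0\to\cdots\to\pi_K$ on this task, and let $\pi=\pi_k$. Write $R(s)=V^*(s)-V^\pi(s)$, and let $R_0$ be the value of $R$ at the lock's entry. Lemma 4 gives $R_0\ge n/5$. At the added states,

$$Q^\pi(s,a)=v-\gamma\,\mathbb E[R(s')\mid s,a],\qquad R(\text{safe})=0.$$

Let $i\ge0$, and suppose $\pi$ violates $C$ in at least $L$ stages after $i$. A violated stage, once entered at $x_0$, is failed with probability at least $1/8$. Starting from $[i+1,x_0]$, some stage is therefore failed with probability at least

$$1-(7/8)^L>1-1/n=\gamma.$$

Failure at stage $l>i$ takes at most $3(l-i)$ steps, and $\gamma^{3(l-i)}z_l=\gamma^{-(l-i)}z_i\ge z_i/\gamma$. Consequently

$$R([i+1,x_0])>z_iR_0. \tag{10}$$

For $i\ge1$, (10) says that the falsifying action has the strictly larger $Q^\pi$-value at $[i,x_2]$. It also gives

$$R([i,x_2])\le\gamma R([i+1,x_0])<R([i+1,x_0]).$$

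The falsifying action is thus strictly better at $[i,x_1]$ as well. Repeating the argument gives the same conclusion at $[i,x_0]$.

An improvement step can therefore remove the violation only in the last $L$ violated stages. At least $L$ violated stages remain under $\pi_K$. Applying (10) with $i=0$ gives $R([1,x_0])\ge\gamma^n\,n/5\ge n/15$.

This state has initial mass at least $1/2$, and $R\ge0$ everywhere. Hence

$$\mathrm{Gap}_K(\pi_0)\ge\frac1{36}\cdot\frac12\cdot\frac n{15}=\frac n{1080}.\qquad∎$$

## E Proof of Theorem 3

### E.1 Construction

Since $H>4000$, we have $24\le F\le H/4$. The states are goal, quit, and $[t,x]$ for each level $1\le t\le T=F+n/4$ and each variable $x$. The slow levels are the designated copies.

A task is a uniformly random clause $C$, with variables $x_0,x_1,x_2$. It contains a lock of width 3 in which $(t,j)$ is the state $[t,x_j]$. The right action is the value satisfying the corresponding literal.

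For $x\notin C$, the state $[t,x]$ has the same rewards and outgoing transitions as $[t,x_0]$, and thus the same action values under every policy. Part (i) of Lemma 4 shows that the tasks are tie-free. The bound on action-value differences in part (ii) gives $A_{\max}=3n$.

The initial state is $[1,x_0]$ with probability $1-1/F$, and uniform otherwise. Hence $\nu^\pi_\tau(s)\ge1/(HF|\mathcal S|)$.

### E.2 Proof of part (a)

Let $\sigma$ be a satisfying assignment. At $[t,x]$, let $\pi$ play $\sigma(x)$ with probability $1-2^{-\min(t,F)}$. At goal and quit, let it play action 1. The center thus becomes confident gradually, which keeps its early mistakes cheap. Its loss never exceeds $F$.

Consider a trajectory starting at level $t_0$, and put $f_k=\min(t_0+k-1,F)$ for $k\ge1$. Until absorption, its $k$th action deviates from $\sigma$ with probability $2^{-f_k}$.

Call a position *true* if $\sigma$ satisfies its literal, and *false* otherwise. An action that follows $\sigma$ keeps a true position. From a false position, it quits or moves to the next one. At least one position is true. Thus two consecutive actions in the lock that follow $\sigma$ end at a true position or an absorbing state.

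Every trajectory is in the lock from step 2 onward. For $k\ge4$, it follows that

$$\Pr(\text{false position at step }k)\le2^{-f_{k-1}}+2^{-f_{k-2}}\le6\cdot2^{-f_k}. \tag{11}$$

If the trajectory starts at $[1,x_0]$, the same argument covers $k=3$. The final bound also holds for $k\le2$ in that case, because it exceeds one.

The loss at step $k$ is $f_k\ln2$ at a false position, at most $2\cdot2^{-f_k}$ at a true position, and zero after absorption. Whenever the final bound in (11) holds, the expected loss is therefore at most $7f_k2^{-f_k}$. The discounted sum of these bounds is at most

$$7\sum_{f\ge1}f2^{-f}+7HF2^{-F}\le14+7F/H\le16.$$

A uniform start has probability $1/F$ and adds at most $3F$ in its first three steps. The expected discounted loss is thus at most $19$, and $\mathcal L(\pi)\le19/H$.

### E.3 Proof of part (b)

Suppose no slow level of $\pi$ rounds to a good assignment. By Lemma 3, at least $1/18$ of the tasks have at least $(K+1)L$ blocked levels. Lemma 4 gives

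$$\mathrm{Gap}_K(\pi)\ge\frac1{18}\Big(1-\frac1F\Big)\frac H5\ge\frac H{100}.\qquad∎$$

## F Proof of Theorem 4

Håstad [18] proves that, for every $\xi>0$, it is NP-hard to distinguish satisfiable formulas from formulas in which no assignment satisfies more than a fraction $7/8+\xi$ of the clauses. Take $\xi=1/72$, so that formulas of the second kind have no good assignment.

Given a formula, build the tasks specified below and run the supposed meta-algorithm. Round its output, and accept only if a good assignment is found. Formulas of the second kind are never accepted. For a satisfiable formula, the three cases are as follows.

(i) Use Theorem 2 with $\epsilon=1/(n^2N)$. The guarantee gives $\mathbb E\,\mathrm{Gap}_K\le3cH$. By Markov's inequality, rounding fails with probability at most $3240c<1/10$.

(ii) Use Theorem 3. The guarantee gives $\mathbb E\,\mathrm{Gap}_K\le61cH$, so rounding fails with probability at most $6100c<1/10$.

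(iii) Use Theorem 3 with $H=N^{\lceil2/\delta\rceil}$ and $N$ sufficiently large. Then $1/\epsilon=O(H^{1+\delta/2}\log^2H)$. The guarantee gives
$$\mathbb E\,\mathrm{Gap}_K\le60C_0n\,\epsilon^{\delta-1}+cH=(c+o(1))H,$$
so rounding again fails with probability below $1/10$.

In each case, $H$, $1/\epsilon$ and the input size are polynomial in the size of the formula. Stop the run at ten times its expected-time bound. The acceptance probability remains at least $4/5$ on satisfiable formulas, which implies NP = RP. ∎

## G Limitations

The lower bounds are worst-case and require $H\ge n$, where $n$ contains a large absolute constant. They concern tabular meta-policies and adaptation satisfying (3) with exact action values, as in the tabular analysis of [1]. Some restriction on adaptation is necessary, since a rule that identifies the test task and solves it has zero gap. The improved upper bounds for $K\ge1$ use steps chosen with knowledge of the task, and we do not claim the same gain in $K$ for a fixed proximal rule.
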